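# Calibrated Switchback Designs: Beating the Product Rate Under Spatio-temporal Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the global average treatment effect of $N$ individuals over $T$ rounds, when treatments spill over along a graph and carry over through hidden Markov states with mixing time $\tau$. Jia, Kallus and Yu bounded the mean squared error (MSE) of clustered switchbacks by the product of a temporal rate and a spatial rate, the latter containing a factor $4^d$ in the cluster degree $d$. We give a design that switches quickly and measures its own carryover bias in occasional long episodes. For every graph and clustering, it replaces $4^d$ by $\sqrt d$ in the term that dominates as $T$ grows, and by $d$ in the rest. On graphs of maximum degree $D$, with bounded noise variance, its MSE is
$$O\Big(\frac{\tau}{NT}\big(D^2\log N+D^{3/2}\log(T/\tau)\big)\Big).$$
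A lower bound over all non-adaptive designs and all estimators matches the second term up to a constant and the first up to $\log D$. Horvitz-Thompson and Hájek estimators must pay $D^2\log(T/\tau)$ in place of the second term, under every such design.

**Keywords:** Switchback Experiment, Network Interference, Markov Decision Process, Minimax Rate

**MSC:** 62K05, 62C20, 62M05

## 1 Introduction

An A/B test is usually run to predict what would happen if a change were given to everyone, permanently. Interference makes this hard, because an outcome seen during the test may reflect the treatments of other individuals and of earlier rounds.

For spillover along a graph $G$, the classical remedy is cluster randomization [15, 16]. The conflict graph design [12] attains variance $O(\lambda(G^2)/N)$ in a single round, where $\lambda(G^2)$ is the top eigenvalue of the two-hop graph. This is $O(D^2/N)$ at maximum degree $D$. For carryover through a Markov state with mixing time $\tau$, switchback experiments attain MSE $O(\tau\log T/T)$ [7].

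Jia, Kallus and Yu [10] handle both effects together. Given a clustering $\Pi$ with cluster degree $d$ and $|E_\Pi|$ dependent pairs of individuals, their main theorem yields
$$\mathrm{MSE}=O\Big(\frac{\tau\log(NT/\tau)}{T}\cdot\frac{4^d\,|E_\Pi|}{N^2}\Big).\tag{1}$$
They leave open an extension to the conflict graph design, which they expect to give another such product. On degree-$D$ graphs it would be $D^2\tau\log(NT/\tau)/(NT)$. We show that even this product is not the optimal rate.

### 1.1 Our Contributions

Our main theorem gives, in the model of [10] and for every graph and clustering,
$$\mathrm{MSE}=O\Big(\frac{\tau}{T}\cdot\frac{|E_\Pi|}{N^2}\big(d\log(eN)+\sqrt d\,\log(e+T/\tau)\big)\Big).$$

1. **No exponential factor.** The factor $4^d$ in (1) becomes $\sqrt d$ in the leading term (Theorem 1). No growth condition on the graph is needed.
2. **The optimal long-horizon rate.** Over graphs of maximum degree $D$, the minimax MSE is of exact order $D^{3/2}\tau\log(T/\tau)/(NT)$ for all large $T$ (Theorem 2 and Corollary 2).
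3. **Nonnegative weights are not enough.** No non-adaptive design lets a Horvitz-Thompson (HT) or Hájek estimator improve on $D^2$ in that rate (Proposition 3).

| Setting | Result | MSE in units of $\tau/(NT)$ |
|---|---|---|
| Any clustering | [10] | $4^d\,(\lvert E_\Pi\rvert/N)\log(NT/\tau)$ |
| Any clustering | Theorem 1 | $(\lvert E_\Pi\rvert/N)\,(d\log N+\sqrt d\log(T/\tau))$ |
| Degree $D$, singleton clusters | [10] | $D^24^D\log(NT/\tau)$ |
| Degree $D$, growth rate $\kappa$ | [10] | $D^3\kappa^5\log(NT/\tau)$ |
| Degree $D$ | Corollary 1 | $D^2\log N+D^{3/2}\log(T/\tau)$ |
| Degree $D$, lower bound | Theorem 2 | $D^2\log N/\log D+D^{3/2}\log(T/\tau)$ |
| Degree $D$, lower bound for HT and Hájek | Proposition 3 | $D^2\log(T/\tau)$ |

**Table 1.** New and known rates, up to constants, for bounded noise variance.

### 1.2 Related Work

**Network interference.** Kandiros, Harshaw and Sävje [11] place the single-round minimax risk, under second-moment constraints, between $\sqrt{d_{\rm avg}(G^2)}/N$ and $\lambda(G^2)/N$ up to constants. We borrow from [12] the idea of sampling individuals sparsely enough that each can dictate the treatment of its neighborhood.

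**Spatio-temporal interference.** The closest work is [10], which builds on [7]. We use its model and its truncation in time. Later work treats graphs that change over time [9] and covariance-optimized designs under a linear exposure model [1]. We know of no earlier lower bound that couples the degree to the mixing time.

**Bias correction and lower bounds.** Correcting a cheap biased estimate with rare expensive samples is the principle of multilevel Monte Carlo [4, 13]. Integrating a score along a path is path sampling [3], and our computations with scores use Stein's integration by parts [14]. Staggered rollouts [2] also interpolate between assignments, under a polynomial outcome model. Our lower bound uses the van Trees inequality [5] and chains that reset at random, as in the off-policy lower bound of Hu and Wager [8].

## 2 Model Setup and Experimental Design

Let $U=[N]$ be the individuals and $W\in\{0,1\}^{N\times T}$ the assignment. Designs are *non-adaptive*: $W$ and any auxiliary randomness are drawn in advance, and affect the system only through $W$. An estimator may use these draws and the outcomes. We write $\lesssim,\gtrsim,\asymp$ for relations that hold up to universal constants.

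### 2.1 Spatial Interference and Markovian Dynamics

Let $\mathcal N(i)$ consist of $i$ and its neighbors in a known graph $G$. Individual $i$ has an unobserved state $S_{it}$. An *environment* is a system satisfying the following assumptions, taken from [10].

**Assumption 1 (Outcomes).** $Y_{it}=\mu_{it}(S_{it},W_{\mathcal N(i),t})+\epsilon_{it}$, where $\mu_{it}$ takes values in $[0,1]$. Given $(S,W)$, the $\epsilon_{it}$ are centered and uncorrelated, with variance at most $\sigma^2$.

**Assumption 2 (Transitions).** Given $W$, the sequences $(S_{it})_t$ are independent Markov chains. The step from $t$ to $t+1$ uses a kernel $P_{it}^{w}$ with $w=W_{\mathcal N(i),t}$. The initial states are independent of each other and of $W$.

**Assumption 3 (Rapid Mixing).** For a known $\tau\ge1$, every kernel satisfies $d_{\rm TV}(fP^w_{it},f'P^w_{it})\le e^{-1/\tau}d_{\rm TV}(f,f')$ for all distributions $f,f'$.

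Here $\tau$ is the $t_{\rm mix}$ of [10]. We have made the independence of initial states explicit; the variance analysis in [10] needs it too.

### 2.2 GATE Estimand

Let $f_{it}(w)$ be the mean of $Y_{it}$ under assignment $w$. The global average treatment effect (GATE) is
$$\Delta=\frac1{NT}\sum_{i,t}\big(f_{it}(\mathbf 1)-f_{it}(\mathbf 0)\big).$$

### 2.3 Dependence Graph

Fix a partition $\Pi$ of $U$ into clusters.

**Definition 1 (Cluster Degree and Audience).** Let $\mathcal C_i$ be the set of clusters meeting $\mathcal N(i)$, and let $d=\max_i|\mathcal C_i|$. The *audience* of a cluster $C$ is $A_C=\{i:C\in\mathcal C_i\}$. Put
$$H_i=\bigcup_{C\in\mathcal C_i}A_C,\qquad b_i=\max_{C\in\mathcal C_i}|A_C|,\qquad \bar b=\frac1N\sum_ib_i,\qquad q_i=\frac1{d\,b_i}.$$

The relation $j\in H_i$ is symmetric and reflexive. It is the dependence graph of [10], and $|E_\Pi|=\sum_i|H_i|$. Since $b_j\ge|A_C|$ for $j\in A_C$,
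$$b_i\le|H_i|\le\frac1{q_i},\qquad\sum_{j\in A_C}\frac1{b_j}\le1,\qquad\sum_{j\in H_i}q_j\le1.\tag{2}$$
In particular, $\bar b\le|E_\Pi|/N$.

### 2.4 Calibrated Switchback Design

The design uses two time scales,
$$h=\lceil\tau\log(eN)\rceil,\qquad L=h+\lceil\tau\log(e+T/\tau)\rceil.$$
The *short blocks* are $((n-1)h,nh]$ and the *long blocks* are $((k-1)L,kL]$, for $n,k\in\mathbb Z$. Rounds outside $[T]$ are ignored throughout. Let $m_*=\lceil\log_2d\rceil$. Define two densities,
$$\psi(x)=\cos^2(\pi x/2)\,\mathbb 1(|x|\le1),\qquad \varpi(s)=\frac1{\pi(1+s^2)}.$$
The score $\Lambda=-\psi'/\psi$ has mean $0$ and second moment $\pi^2$ under $\psi$.

**Definition 2 (Calibrated Switchback Design).** All draws are independent, except that guard probabilities depend on the seeds.

1. *Background.* Draw $R_j\sim{\rm Ber}(q_j)$ and call $j$ a *seed* if $R_j=1$. The *leader* of $C$ is the smallest seed in $A_C$, or $0$ if there is none. Draw fair coins $c_{jn}$ for $j\in U\cup\{0\}$. In short block $n$, the schedule $W^0$ gives each cluster the coin of its leader.

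2. *Episodes.* Each long block receives the mark $(a,m)$ with probability $2^{(m-m_*)/2}/32$, for each arm $a\in\{0,1\}$ and *stage* $0\le m\le m_*$. Otherwise it is unmarked. Block $k$ is *active* if it is marked and blocks $k\pm1,k\pm2$ are not.

3. *Episode variables.* For each long block, draw the following afresh.
   - *Guards.* Make $j$ a guard with probability $r_j$, where $r_j=1/2$ for seeds and $r_j=q_j/2$ otherwise.
   - *Pools.* Draw $V_j\sim{\rm Unif}[0,1]$. Let $P_m=\{j:V_j\le2^mq_j\}$ for $0\le m<m_*$, with $P_{-1}=\emptyset$ and $P_{m_*}=U$. Let $O_m=\bigcup_{j\in P_m}\mathcal C_j$.
   - *Votes.* Draw $\xi_j\sim\psi$ and a threshold $s\sim\varpi$. Let $\Gamma_C=\sum_{j\in A_C}\xi_j/\sqrt{b_j}$.

4. *Freezing.* Suppose block $k$ is active with mark $(a,m)$. Cluster $C$ is *spared* if $A_C$ contains a guard, or if $C\in O_{m-1}$, or if $C\in O_m$ and $\Gamma_C\le s$. Every other cluster is *frozen*: it receives arm $a$ throughout long blocks $k-1$ and $k$. Everywhere else, $W=W^0$.

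A block is marked with probability less than $1/4$. Hence the probability $\nu_m$ that it is active with a given mark $(a,m)$ satisfies
$$\nu_m\asymp 2^{m/2}/\sqrt d.\tag{3}$$

### 2.5 Calibrated Estimator

Fix an arm $a$, which we suppress from the notation. Let round $t$ lie in short block $n$ and long block $k$. The weight on $Y_{it}$ has three ingredients.

The *background weight* $\beta_{it}$ is defined by
$$\chi_{jt}=4\cdot\mathbb 1(c_{j,n-1}=c_{jn}=a),\qquad v_{it}=\prod_{j\in H_i:\,R_j=1}\chi_{jt},\qquad u_{it}=\chi_{0t}v_{it},$$
$$\beta_{it}=u_{it}+(1-\chi_{0t})\,v_{it}R_i/q_i.$$
Here $u_{it}$ is an inverse probability weight [6]. The second summand uses the seeds to cancel the fluctuation of the shared coin $c_{0n}$.

The *shelter factor* $\zeta_{it}$ discards individuals whom an episode may have disturbed. At most one of the blocks $k-1,k,k+1$ is active. If none is, let $\zeta_{it}=1$. If one is, with stage $m$ and either arm, use its variables to define
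$$\zeta_{it}=\mathbb 1(i\text{ is a guard or }i\in P_{m-1})/z_i,$$
where $z_i$ is the probability of that event given the seeds and marks. Note that
$$z_i\ge\max\{r_i,\,2^{m-1}q_i\}.\tag{4}$$

The *calibration weight* $\gamma_{it}$ is zero unless block $k$ is active with mark $(a,m)$ for some $m$. In that case let
$$\mathcal K_i=\mathcal C_i\cap(O_m\setminus O_{m-1}),\qquad \rho_i=\max_{C\in\mathcal K_i}\big|\Gamma_C-\xi_i/\sqrt{b_i}\big|,\qquad\varphi_i=\min\{1,(\rho_i+2-|s|)_+\},$$
with $\rho_i=0$ if $\mathcal K_i$ is empty. Neither $\rho_i$ nor $\varphi_i$ depends on $\xi_i$. Set
$$I_i=\frac{\mathbb 1(H_i\text{ contains no guard})}{\prod_{j\in H_i}(1-r_j)},\qquad\gamma_{it}=\frac{u_{it}\,I_i\,\sqrt{b_i}\,\Lambda(\xi_i)\,\varphi_i}{\nu_m\,\varpi(s)}.$$

**Definition 3 (Calibrated Estimator).** Let $\omega^a_{it}=\beta_{it}\zeta_{it}+\gamma_{it}$, computed for arm $a$. The estimator is
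$$\widehat\Delta=\frac1{NT}\sum_{i,t}(\omega^1_{it}-\omega^0_{it})\,Y_{it}.$$

All the probabilities involved have closed forms, so the design and the estimator run in polynomial time.

## 3 Main Result

**Theorem 1 (MSE Upper Bound).** For every graph, clustering, horizon $T\ge1$ and environment, the calibrated design and estimator satisfy
$$\mathrm{MSE}(\widehat\Delta)\lesssim\frac{\bar b}{NT}\Big(d\,\sigma^2+d\,\tau\log(eN)+\sqrt d\;\tau\log(e+T/\tau)\Big).$$

With singleton clusters, $d$ and $\bar b$ are at most $D+1$. This gives the following.

**Corollary 1 (Bounded-degree Graphs).** If $G$ has maximum degree at most $D$, where $D\ge1$, and $\sigma^2\le\tau$, then
$$\mathrm{MSE}(\widehat\Delta)\lesssim\frac{\tau}{NT}\Big(D^2\log(eN)+D^{3/2}\log(e+T/\tau)\Big).$$

Since $e^{-2L/\tau}\le\tau/(NT)$, Theorem 1 is a consequence of two propositions, proved in Appendices A and B.

**Proposition 1 (Bias).** $|\mathbb E\widehat\Delta-\Delta|\lesssim\sqrt{d\bar b}\;e^{-L/\tau}$.

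**Proposition 2 (Variance).** ${\rm Var}(\widehat\Delta)\lesssim\dfrac{\bar b}{NT}\big(d\sigma^2+dh+\sqrt d\,L\big)$.

Thus the bias decays on the long scale $L$, while the full spatial cost $d\bar b$ is paid only on the short scale $h$. Three facts explain this.

1. Raising the vote $\xi_i$ moves all of $i$'s clusters toward freezing by the same amount, so to $i$ it looks like lowering $s$. The score $\Lambda(\xi_i)$ therefore measures a derivative along a path from the background to constant treatment. Integrating it recovers the carryover bias.
2. The scores are independent across individuals, even when their neighborhoods overlap. Calibrating a fraction $\nu$ of the time costs about $\bar b/\nu$ in variance, in units of $L/(NT)$.
3. The most disruptive episodes leave only a fraction $q_i$ of individuals usable for the background estimate, which costs about $\nu d\bar b$. The two costs balance at $\nu=d^{-1/2}$. The stages serve to avoid an extra logarithm of $d$.

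### 3.1 Optimality of the Rate

The next two results are proved in Appendix C. Their environments have $\epsilon_{it}=0$, so they apply for every $\sigma$.

**Theorem 2 (MSE Lower Bound).** Let $D\ge6$ and $N\ge D^2$. There is a graph on $N$ individuals, with maximum degree at most $D$, such that the following holds for all $\tau\ge1$ and $T\ge4\tau\log N$. For every non-adaptive design and every estimator,
$$\sup_{\rm environments}\mathrm{MSE}\gtrsim\frac\tau{NT}\Big(\frac{D^2\log N}{\log D}+D^{3/2}\log(T/\tau)\Big).$$

Let $\mathcal R_D$ be the largest minimax MSE among graphs on $N$ individuals with maximum degree at most $D$. Comparing Corollary 1 with Theorem 2 gives:

**Corollary 2 (Minimax Rate).** Assume the conditions of Theorem 2 and $\sigma^2\le\tau$. The bound in Corollary 1 is within a factor $O(\log D)$ of $\mathcal R_D$. If also $\log(T/\tau)\ge\sqrt D\log N$, then
$$\mathcal R_D\asymp\frac{D^{3/2}\,\tau\log(T/\tau)}{NT}.$$

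### 3.2 Comparison with Horvitz-Thompson Estimation

**Proposition 3 (Nonnegative Weights).** Take the graph and conditions of Theorem 2, and any non-adaptive design. Consider an estimator $\frac1{NT}\sum_{i,t}(\omega^1_{it}-\omega^0_{it})Y_{it}$ in which each $\omega^a_{it}$ is a nonnegative function of the design's draws and vanishes unless $W_{\mathcal N(i),t}=a\mathbf 1$. Then
$$\sup_{\rm environments}\mathrm{MSE}\gtrsim\frac{D^2\,\tau\log(T/\tau)}{NT}.$$

This class contains the truncated HT and Hájek estimators of [10] for every radius, and time-truncated versions of the modified HT estimator of [12]. On long horizons, each is worse than the calibrated estimator by a factor of order at least $\sqrt D$.

**Remark 1 (Scope).** A factor $\log D$ remains open in the first term. Optimality is in the worst case over degree-$D$ graphs, and is not claimed for each graph. The removal of $4^d$ applies at every horizon, whereas the further gain over $D^2\log(NT/\tau)$ requires $\log(T/\tau)\gg\log N$. For bounded $d$ the order in (1) is unchanged, and for very coarse clusterings the exact logarithm in [10] can be smaller than ours. We have not optimized constants or run simulations.

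## Appendix A. Bias Analysis

In Appendices A and B it suffices to treat one arm $a$. Write $\omega_{it}=\omega^a_{it}$ and $y_{it}=f_{it}(a\mathbf 1)$. The first lemma collects standard consequences of mixing, also used in [7, 10].

**Lemma 1 (Temporal Decay).** If $w,w'$ agree on $\mathcal N(i)\times[t-r,t]$, then $|f_{it}(w)-f_{it}(w')|\le e^{-r/\tau}$. Moreover,
$$|{\rm Cov}(Y_{it},Y_{jt'}\mid W)|\le\mathbb 1(i=j)\big(e^{-|t-t'|/\tau}+\sigma^2\mathbb 1(t=t')\big).$$

*Proof.* If $t-r\le1$, the two laws of $S_{it}$ coincide. Otherwise they pass through the same $r$ final kernels, and Assumption 3 applies $r$ times.

For $t\le t'$, the same contraction shows that the conditional mean of $\mu_{it'}$ given $(W,S_{it})$ varies by at most $e^{-(t'-t)/\tau}$ with $S_{it}$. This bounds its covariance with $\mu_{it}\in[0,1]$. Assumptions 1 and 2 give the rest. ∎

**Lemma 2 (Support and Size of the Weights).**

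(a) If $\zeta_{it}\ne0$, then $W=W^0$ on $\mathcal N(i)\times[t-L,t]$. If $\omega_{it}\ne0$, then $W=a$ on $\mathcal N(i)\times[t-h,t]$.

(b) $\mathbb E[u_{it}^2I_i^2]\lesssim1$. In stage $m$, $\ \mathbb E\big[\mathbb 1(|s|\le\rho_i+2)/\varpi(s)^2\big]\lesssim2^{3m/8}$.

(c) $\mathbb E[(1+\beta_{it}^2)\zeta_{it}^2]\lesssim db_i$ and $\mathbb E\,\omega_{it}^2\lesssim db_i$.

*Proof.* (a) The window $[t-L,t]$ lies in long blocks $k-1$ and $k$, so only an active block in $\{k-1,k,k+1\}$ can affect it. If $i$ is a guard or lies in $P_{m-1}$ for that block, all of $\mathcal C_i$ is spared.

The leader of a cluster in $\mathcal C_i$ is a seed in $H_i$ or is $0$, and it is not $0$ when $R_i=1$. So if $u_{it}\neq0$ or $\beta_{it}\ne0$, then $W^0=a$ on $\mathcal N(i)\times[t-h,t]$. This settles the case $\beta_{it}\zeta_{it}\ne0$. If $\gamma_{it}\ne0$, then $u_{it}\ne0$ and any freezing in the window is to arm $a$.

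(b) We have $\mathbb E\chi_{jt}=1$ and $\mathbb E\chi_{jt}^2=4$. By independence and (2),
$$\mathbb E[u_{it}^2I_i^2]=4\prod_{j\in H_i}\Big(8q_j+\frac{1-q_j}{1-q_j/2}\Big)\le4e^8.$$

For $m<m_*$, (2) gives $\mathbb E|\mathcal K_i|\le\sum_{C\in\mathcal C_i}\sum_{j\in A_C}2^mq_j\le2^m$. For $m=m_*$, we have $|\mathcal K_i|\le d\le2^m$.

Each $\Gamma_C-\xi_i/\sqrt{b_i}$ is a sum of independent symmetric terms whose squares add up to at most $1$. By Khintchine's inequality its eighth moment is $O(1)$. The pools are independent of the votes, so $\mathbb E\rho_i^8\lesssim2^m$. The expectation in the claim therefore equals
$$\mathbb E\int_{|s|\le\rho_i+2}\pi(1+s^2)\,ds\lesssim\mathbb E(\rho_i+2)^3\lesssim2^{3m/8}.$$

(c) By (2), $\mathbb Ev_{it}^2=\prod_{j\in H_i}(1+3q_j)\le e^3$ and $\mathbb E(v_{it}R_i/q_i)^2\le4e^3/q_i$. Hence $\mathbb Eu_{it}^2\lesssim1$ and $\mathbb E\beta_{it}^2\lesssim1/q_i$.

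Given the seeds, coins and marks, the second moment of $\zeta_{it}$ is at most $1/r_i$ by (4). This is $2$ if $R_i=1$. It is $2/q_i$ if $R_i=0$, and in that case $\beta_{it}=u_{it}$. The first claim follows.

Finally, $(u_{it},I_i)$, $\xi_i$ and $(s,\rho_i)$ are independent. By (3),
$$\sum_m\frac{2^{3m/8}}{\nu_m}\lesssim\sqrt d\sum_{m\ge0}2^{-m/8}\lesssim\sqrt d,\tag{5}$$
so (b) gives $\mathbb E\gamma_{it}^2\lesssim\sqrt d\,b_i$. ∎

Let $\tilde f_{it}(w)$ be the value of $f_{it}$ after every entry of $w$ before round $t-L$ is replaced by $a$, and put $F_{it}=\tilde f_{it}(W)$. Lemmas 1 and 2(a) give
$$|f_{it}(W)-F_{it}|\le e^{-L/\tau},\qquad|\omega_{it}(F_{it}-y_{it})|\le e^{-h/\tau}|\omega_{it}|.\tag{6}$$
The next lemma shows that all carryover from the last $L$ rounds cancels exactly.

**Lemma 3 (Exact Calibration).** $\mathbb E[\omega_{it}F_{it}\mid R]=y_{it}$ and $\mathbb E[\omega_{it}\mid R]=1$.

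*Proof.* **Background term.** Condition on the seeds and coins. Then $\zeta_{it}$ has mean one, so by Lemma 2(a) the mean of $\beta_{it}\zeta_{it}F_{it}$ is $\beta_{it}\tilde f_{it}(W^0)$.

When $R_i=1$, neither $v_{it}$ nor $\tilde f_{it}(W^0)$ depends on the coins $c_{0n}$. Since $1-\chi_{0t}$ has mean zero, the second summand of $\beta_{it}$ contributes nothing. Thus
$$\mathbb E[\beta_{it}\zeta_{it}F_{it}\mid R]=\mathbb E[u_{it}\tilde f_{it}(W^0)\mid R].\tag{7}$$

**Calibration term.** Again fix the seeds and coins. For $O\subseteq\Pi$, let $g(O)$ be $\tilde f_{it}$ evaluated at the schedule that follows $W^0$ on the clusters in $O$ and equals $a$ elsewhere. Then $g(O_{-1})=y_{it}$ and $g(O_{m_*})=\tilde f_{it}(W^0)$.

Condition further on block $k$ being active with mark $(a,m)$, and on its guards, pools and votes other than $\xi_i$. Assume $I_i\ne0$, so that no cluster of $\mathcal C_i$ is spared by a guard. The only clusters of $\mathcal C_i$ still undecided are those in $\mathcal K_i$. Such a cluster is frozen exactly when
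$$x:=\xi_i/\sqrt{b_i}-s>-(\Gamma_C-\xi_i/\sqrt{b_i}).$$
So $F_{it}$ is a constant plus a linear combination of steps $\mathbb 1(x>x_0)$ with $|x_0|\le\rho_i$. The coefficients of the steps add up to $g(O_{m-1})-g(O_m)$.

The constant contributes zero, because $\mathbb E\Lambda(\xi_i)=0$. For a step, averaging over $\xi_i$ gives
$$\mathbb E_{\xi_i}\big[\sqrt{b_i}\,\Lambda(\xi_i)\mathbb 1(x>x_0)\big]=\sqrt{b_i}\,\psi\big(\sqrt{b_i}(s+x_0)\big).$$
This is a probability density in $s$. It is supported in $|s|\le\rho_i+1$, where $\varphi_i=1$. Averaging over $s\sim\varpi$ therefore yields
$$\mathbb E_{\xi_i,s}\Big[\frac{\sqrt{b_i}\,\Lambda(\xi_i)\varphi_i}{\varpi(s)}F_{it}\Big]=g(O_{m-1})-g(O_m).$$

Now average over the guards, pools and marks. The factor $I_i$ has mean one, and $\nu_m$ cancels. The law of the pools does not depend on the mark, so the sum over stages telescopes:
$$\mathbb E[\gamma_{it}F_{it}\mid R,c]=u_{it}\sum_{m=0}^{m_*}\mathbb E[g(O_{m-1})-g(O_m)\mid R,c]=u_{it}\big(y_{it}-\tilde f_{it}(W^0)\big).$$
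Average over the coins, add (7) and use $\mathbb E[u_{it}\mid R]=1$. This proves the first identity. The same computation with $\tilde f_{it}\equiv1$ proves the second. ∎

**Proof of Proposition 1.** By Lemma 3, (6) and Lemma 2(c),
$$|\mathbb E[\omega_{it}Y_{it}]-y_{it}|=\big|\mathbb E[\omega_{it}(f_{it}(W)-F_{it})]\big|\lesssim\sqrt{db_i}\,e^{-L/\tau}.$$
Average over $(i,t)$, apply Jensen's inequality, and add the two arms. ∎

## Appendix B. Variance Analysis

The cutoffs $\varphi_i$ make the calibration weights dependent. The next lemma shows that this costs only a constant.

**Lemma 4 (Near-orthogonality of Scores).** Let $\xi_1,\dots,\xi_N$ be independent with density $\psi$. Let each $\phi_i$ be a Lipschitz function of $\xi$ that does not depend on $\xi_i$. Then
$$\mathbb E\Big(\sum_i\Lambda(\xi_i)\phi_i\Big)^2\le\sum_i\mathbb E\big[\pi^2\phi_i^2+\|\nabla\phi_i\|_2^2\big].$$

*Proof.* The diagonal terms equal $\pi^2\mathbb E\phi_i^2$. For $i\ne j$, fix all coordinates except $\xi_i$ and $\xi_j$. Then $\phi_j$ is a function of $\xi_i$ alone, and $\phi_i$ of $\xi_j$ alone. Since $\psi(\pm1)=0$, integrating by parts in each variable gives
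$$\mathbb E[\Lambda(\xi_i)\phi_j\,\Lambda(\xi_j)\phi_i]=\mathbb E[\partial_i\phi_j\,\partial_j\phi_i]\le\tfrac12\mathbb E\big[(\partial_i\phi_j)^2+(\partial_j\phi_i)^2\big].$$
Sum over ordered pairs. ∎

We will also use an elementary fact. If $\mathbb E[X_tX_{t'}]=0$ whenever $|t-t'|>r$, then
$$\mathbb E\Big(\sum_tX_t\Big)^2\le(2r+1)\sum_t\mathbb EX_t^2.\tag{8}$$

**Lemma 5 (Fluctuation of the Weights).** $\ \mathbb E\big(\sum_{i,t}(\omega_{it}-1)y_{it}\big)^2\lesssim NT\bar b\,(dh+\sqrt d\,L)$.

*Proof.* Write $\omega_{it}-1=(\beta_{it}-1)\zeta_{it}+(\zeta_{it}-1)+\gamma_{it}$. We bound the three resulting sums.

**Part I: the background.** Given all draws except the coins, $(\beta_{it}-1)\zeta_{it}$ is centered and depends on the coins of two consecutive short blocks. By (8) with $r=2h$, this part contributes $O(NT\bar b\,dh)$ once we show, for each $t$, that
$$\mathbb E\Big(\sum_i(\beta_i-1)\zeta_iy_i\Big)^2\lesssim\sum_i\frac1{q_i}=Nd\bar b.\tag{9}$$
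We have dropped the index $t$.

Split $\zeta_i=1+(\zeta_i-1)$. Given the seeds, coins and marks, the variables $\zeta_i-1$ are independent and centered. Their contribution is at most $\sum_i\mathbb E[(\beta_i-1)^2\zeta_i^2]$, which obeys (9) by Lemma 2(c).

For the remainder, put $v_i'=v_iR_i/q_i$. Then
$$\beta_i-1=\chi_0(v_i-1)+(1-\chi_0)(v_i'-1),$$
with $0\le\chi_0\le4$ and $\mathbb Ev_i=\mathbb Ev_i'=1$. It suffices to bound the variances of $\sum_iv_iy_i$ and $\sum_iv_i'y_i$.

The variable $v_i$ is the product over $j\in H_i$ of the independent factors $1+R_j(\chi_j-1)$. Each has mean $1$ and second moment $1+3q_j$. By (2),
$$0\le{\rm Cov}(v_i,v_{i'})=\prod_{j\in H_i\cap H_{i'}}(1+3q_j)-1\le e^3\sum_{j\in H_i\cap H_{i'}}q_j.$$
Summing over all pairs gives at most $e^3\sum_jq_j|H_j|^2\le e^3\sum_j1/q_j$.

In $v_i'$, the factor with $j=i$ is replaced by $R_i\chi_i/q_i$. There are three cases.

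- If $i'\notin H_i$, then ${\rm Cov}(v'_i,v'_{i'})={\rm Cov}(v_i,v_{i'})$.
- If $i'\in H_i\setminus\{i\}$, then $\mathbb E[v_i'v_{i'}']\le16e^3$. There are at most $1/q_i$ such $i'$.
- If $i'=i$, then $\mathbb E(v_i')^2\le4e^3/q_i$.

As $0\le y_i\le1$, this proves (9).

**Part II: the shelter factors.** Given the seeds and marks, the variables $\zeta_{it}-1$ are centered and independent across individuals and across episodes. Each episode concerns at most $3L$ consecutive rounds. By (3) and (4),
$$\mathbb E(\zeta_{it}-1)^2\le6\sum_m\nu_m\frac{2^{1-m}}{q_i}\lesssim\sqrt d\,b_i.$$
By (8), this part contributes $O(NT\bar b\sqrt d\,L)$.

**Part III: the calibration weights.** Given all draws except the votes, the sums of $\gamma_{it}y_{it}$ over distinct long blocks are independent and centered. Fix a block with $L'\le L$ rounds in $[T]$. If it is active with mark $(a,m)$, its sum is
$$\sum_i\alpha_i\Lambda(\xi_i)\varphi_i,\qquad\text{where }\ \alpha_i=\frac{\sqrt{b_i}\,I_i\sum_tu_{it}y_{it}}{\nu_m\varpi(s)}$$
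does not depend on the votes.

By (2), $\rho_i$ is a maximum of $1$-Lipschitz functions of $\xi$ in the Euclidean norm. Hence both $\varphi_i^2$ and $\|\nabla\varphi_i\|_2^2$ are at most $\mathbb 1(|s|\le\rho_i+2)$ almost everywhere. By Lemma 4, Lemma 2(b) and (5), the second moment of the block sum is at most
$$(\pi^2+1)\sum_m\nu_m\sum_i\mathbb E\big[\alpha_i^2\,\mathbb 1(|s|\le\rho_i+2)\big]\lesssim(L')^2\sum_ib_i\sum_m\frac{2^{3m/8}}{\nu_m}\lesssim(L')^2N\bar b\sqrt d.$$
The values $(L')^2$ add up to at most $LT$ over all blocks. ∎

**Proof of Proposition 2.** Write $\sum_{i,t}(\omega_{it}Y_{it}-y_{it})=Z_1+Z_2+Z_3+Z_4$, where
$$Z_1=\sum_{i,t}\omega_{it}(Y_{it}-f_{it}(W)),\qquad Z_2=\sum_{i,t}\omega_{it}(f_{it}(W)-F_{it}),$$
$$Z_3=\sum_{i,t}\omega_{it}(F_{it}-y_{it}),\qquad Z_4=\sum_{i,t}(\omega_{it}-1)y_{it}.$$
By Lemma 2(c), $\Omega:=\sum_{i,t}\mathbb E\omega_{it}^2\lesssim NTd\bar b$.

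Conditioning on the design and applying Lemma 1 gives $\mathbb EZ_1^2\le(\sigma^2+1+2\tau)\Omega$.

Cauchy-Schwarz and (6) give $\mathbb EZ_2^2\le NTe^{-2L/\tau}\Omega\le\tau\Omega$.

Given the seeds, each summand of $Z_3$ is centered by Lemma 3. It depends only on the coins, marks and episode variables of blocks within $O(L)$ rounds of $t$. So (8), Cauchy-Schwarz and (6) give
$$\mathbb EZ_3^2\lesssim LNe^{-2h/\tau}\Omega\lesssim NT\bar b\,L,$$
where we used $Nd\le N^2\le e^{2h/\tau}$.

Lemma 5 bounds $\mathbb EZ_4^2$. Add the four bounds, use $\tau\le h$, divide by $(NT)^2$, and combine the two arms. ∎

## Appendix C. Lower Bound Analysis

Apart from the model and the density $\psi$, notation in this appendix is independent of Appendices A and B.

**The graph.** Let $g=\lfloor D/3\rfloor\ge2$, $Q=\lfloor N/(3g^2)\rfloor\ge3$ and $M=Qg$. Then $3Mg\le N\le4Mg$.

**Lemma 6 (Auxiliary Graph).** There is a graph $\Phi$ on $M$ vertices, of maximum degree at most $3g$, with two properties. Its vertices split into $Q$ cliques of size $g$. Any two disjoint sets of $n_0=\lceil3Q\log(eg)\rceil$ vertices are joined by an edge.

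*Proof.* Start with the cliques. For each of $g$ independent uniform permutations, join every vertex to its image, discarding loops and repeated edges. Two given disjoint $n_0$-sets remain unjoined with probability at most $(1-n_0/M)^{gn_0}\le(eg)^{-3n_0}$. There are at most $(eM/n_0)^{2n_0}\le(eg)^{2n_0}$ such pairs, so a union bound applies. ∎

Build $G$ as follows. Replace each vertex of $\Phi$ by a *group* of $g$ individuals, called *members*. For each edge of $\Phi$, add one *connector* adjacent to the $2g$ members at its ends. This uses at most $3Mg$ individuals; add isolated ones to reach $N$. The maximum degree is at most $D$. In every environment below, outcomes not specified are zero.

**Epochs.** Let $k\ge1$ be an integer with $4k\tau\le T$, and put $\ell=\lceil k\tau\rceil\le2k\tau$. Divide the start of the horizon into $K=\lfloor T/(2\ell)\rfloor$ *epochs*. Each has $\ell$ *lead-in* rounds followed by $\ell$ *readout* rounds. Then
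$$\frac{g\ell}{NT}\ge\frac1{16MK},\qquad\frac1{QK}\gtrsim\frac{D^2k\tau}{NT}.\tag{10}$$

A *cell* is a pair (group, epoch). It is *$a$-clean* if all the group's connectors receive arm $a$ throughout the lead-in. A *panel* consists of the $g$ cells of one of the $Q$ cliques in one epoch.

In each epoch, the $0$-clean groups and the $1$-clean groups are disjoint, and no edge of $\Phi$ joins them. Two facts follow.

- **(P)** In each panel, some arm has no clean cell.
- **(E)** In each epoch, some arm has at most $\min\{M/2,n_0\}$ clean cells.

Fix a design and an estimator, and let $\mathcal R$ be their supremum MSE over environments. The next two lemmas show that it is costly to have many clean cells, and also costly to have few.

**Lemma 7 (Cost of Clean Cells).** Let $p$ be the expected fraction of panels containing a $1$-clean cell. Then $\mathcal R\gtrsim p/(QK)$.

*Proof.* Draw an independent fair bit for each panel. In lead-in rounds, let each member's outcome be its panel's bit times $\mathbb 1(W_{\mathcal N(i),t}=\mathbf 0)$. For fixed bits, this is an environment with a single state.

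If a panel contains a $1$-clean cell, each of its members has a treated connector throughout the lead-in. Its bit is then never observed. By (10), each bit enters $\Delta$ with a coefficient of size $g^2\ell/(NT)\ge1/(16QK)$. So the expected posterior variance of $\Delta$ is $\gtrsim pQK/(QK)^2$. ∎

**Lemma 8 (Cost of Too Few Clean Cells).** Fix an arm $a$ and a partition of the cells into batches. Let $n_B$ be the number of $a$-clean cells in batch $B$. Then
$$\mathcal R\gtrsim\sum_B\Big(\frac{|B|}{MK}\Big)^2\,\mathbb E\left[\frac{\mathbb 1(n_B\le|B|/2)}{(1+ge^{-k})\,n_B+e^{70k}}\right].$$

*Proof.* Let $J=13k$ and $\eta=12^{-J-1}$, so that $\eta^{-2}\le e^{70k}$. The parameters are a baseline $u_c\in[1/3,2/3]$ for each cell and a shift $\theta_B\in[-\eta,\eta]$ for each batch. We build chains in which the shift appears only in clean cells.

**Step 1: the chains.** In a cell $c\in B$, each member runs an independent copy of the following chain.

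- It begins the epoch in a fixed *intact* state. While intact, it records its history in the epoch, including its connectors' treatments.
- At each transition within the epoch, a *tick* occurs independently with probability $\frac32(1-e^{-1/\tau})<1$. Each tick is independently a *wipe* with probability $2/3$. A wipe erases the state, and the chain is not intact again during the epoch.
- The state holds a bit, drawn on entering the first readout round and redrawn at each later tick. Any wipe in that transition comes first. The readout outcome is the current bit times $\mathbb 1(W_{\mathcal N(i),t}=a\mathbf 1)$.
- A draw is *early* if at most $J$ ticks have occurred in the epoch, counting the current transition. Otherwise it is *late*.
- Every draw is ${\rm Ber}(u_c)$, with one exception. An early draw by an intact chain in an $a$-clean cell is ${\rm Ber}(u_c+\theta_B/\alpha)$. Here $\alpha$ is the conditional probability that the chain is intact, given $W$, the ticks so far and the earlier bits.

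The number $\alpha$ is defined recursively, and it is a function of the parameters and the intact record. We check by induction that the exceptional probability lies in $[1/4,3/4]$. Each tick multiplies the conditional probability of being intact by $1/3$. By Bayes' rule and the induction hypothesis, each earlier bit multiplies it by at least $1/4$. An early draw follows at most $J$ ticks and $J$ bits. Hence $\alpha\ge12^{-J}$ and $|\theta_B/\alpha|\le1/12$, as needed.

Within an epoch, a wipe occurs with probability $1-e^{-1/\tau}$, and the next state then has a law independent of the current state. All other transitions lead to a fixed state. So Assumption 3 holds; unreachable states may be treated as copies of a reachable one.

By the choice of $\alpha$, the bits are independent given $W$ and the ticks. Early bits in clean cells have mean $u_c+\theta_B$, and all other bits have mean $u_c$.

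**Step 2: the estimand.** A member's number $X$ of ticks in an epoch is binomial with mean at most $6k$. Therefore $\mathbb Ee^{X-J}\le e^{6(e-1)k-13k}\le e^{-2k}$. The number of late draws is at most $(X-J)_+$, so its mean is at most $e^{-2k}$. Also $\mathbb P(X>J)\le1/4$.

Under $W=a\mathbf 1$ every cell is clean, and under the opposite constant assignment all outcomes vanish. Hence
$$\Delta=\pm\frac{g\ell}{NT}\sum_B\sum_{c\in B}(u_c+\lambda\theta_B)$$
for some $\lambda\in[3/4,1]$ that does not depend on the parameters.

**Step 3: the information bound.** Take the prior under which all $6(u_c-1/2)$ and $\theta_B/\eta$ are independent with density $\psi$. Condition on the design's draws, and reveal all ticks and bits. These determine the outcomes.

Let $\partial$ be a directional derivative in the parameters. The van Trees inequality [5] states that
$$\mathbb E(\widehat\Delta-\Delta)^2\ge\frac{(\partial\Delta)^2}{\mathcal I_{\rm prior}+\mathcal I_{\rm data}},$$
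where $\mathcal I_{\rm prior}$ and $\mathcal I_{\rm data}$ are the mean squared $\partial$-scores of the prior and the likelihood. Here it follows from integration by parts and Cauchy-Schwarz, since $\Delta$ is linear, the data take finitely many values, and the prior vanishes on the boundary.

Put $V_B=(1+ge^{-k})n_B+e^{70k}$ and $x_B=|B|\,\mathbb 1(n_B\le|B|/2)/V_B$. Choose
$$\partial=\sum_Bx_B\Big(\frac\partial{\partial\theta_B}-\sum_{c\in B\text{ clean}}\frac{\partial}{\partial u_c}\Big).$$
Along this direction, only late bits in clean cells change their means. Thus
$$\mathcal I_{\rm data}\le\tfrac92\sum_Bx_B^2\,n_B\,ge^{-2k},\qquad\mathcal I_{\rm prior}=\pi^2\sum_Bx_B^2(\eta^{-2}+36n_B).$$
Their sum is $\lesssim\sum_Bx_B^2V_B=\sum_Bx_B|B|$. By (10),
$$|\partial\Delta|=\frac{g\ell}{NT}\sum_Bx_B(\lambda|B|-n_B)\ge\frac1{64MK}\sum_Bx_B|B|.$$
The conditional Bayes risk is therefore $\gtrsim(MK)^{-2}\sum_Bx_B|B|$. The prior does not depend on the design's draws, so averaging over them proves the lemma. ∎

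**Proof of Theorem 2.** We use three values of $k$. Each satisfies $4k\tau\le T$.

**Part I: a baseline bound.** Take $k=1$, with panels as batches. By (P), for some arm the expected number of batches with $n_B=0$ is at least $QK/2$. Lemma 8 and (10) give
$$\mathcal R\gtrsim\frac1{QK}\gtrsim\frac{D^2\tau}{NT}.\tag{11}$$

**Part II: the $\log N$ term.** Let $k=\lfloor(\log Q)/70\rfloor$, and recall that $N\le4Qg^2$. If $k<\log g$, then $\log N\lesssim\log D$ and (11) suffices.

Otherwise $ge^{-k}\le1$, $e^{70k}\le Q$ and $k\gtrsim\log N$. Take epochs as batches. By (E), for some arm the expected number of epochs with $n_B\le\min\{M/2,n_0\}$ is at least $K/2$. Since $n_0\lesssim Q\log D$, Lemma 8 gives
$$\mathcal R\gtrsim\frac1{QK\log D}\gtrsim\frac{D^2\tau\log N}{NT\log D}.$$

**Part III: the $\log(T/\tau)$ term.** Let $k=\lfloor\log(T/\tau)/140\rfloor$. Whenever $k\ge1$,
$$e^{70k}\le\sqrt{T/\tau}\le\frac T{8k\tau}\le K.\tag{12}$$
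If $k<\log g$, then $\log(T/\tau)\lesssim\sqrt D$ and (11) suffices. So assume $k\ge\log g$, and let $p$ be as in Lemma 7.

If $p\ge1/(4\sqrt g)$, Lemma 7 gives $\mathcal R\gtrsim1/(\sqrt g\,QK)$.

If $p<1/(4\sqrt g)$, take $a=1$ and a single batch. Then $\mathbb En_B\le pMK$. By Markov's inequality, $n_B\le MK/(2\sqrt g)=\sqrt g\,QK/2$ with probability at least $1/2$. Lemma 8 and (12) again give $\mathcal R\gtrsim1/(\sqrt g\,QK)$.

In both cases, (10) yields $\mathcal R\gtrsim D^{3/2}\tau\log(T/\tau)/(NT)$. Together with Part II, this proves the theorem. ∎

**Proof of Proposition 3.** Take $k$ as in Part III. If $k=0$, use (11). Otherwise, by (10), it suffices to show that $\mathcal R\gtrsim1/(QK)$.

For a panel $P$, let $I_P$ indicate that $P$ has no $a$-clean cell. By (P), we can choose $a$ so that $\sum_P\mathbb EI_P\ge QK/2$. Let $X_P\ge0$ be the average of $\omega^a_{it}$ over the members and readout rounds of $P$.

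*Case 1: $\sum_P\mathbb E[I_PX_P]\ge QK/4$.* Let each member start each epoch intact and record its connectors' treatments. At each step, wipe it with probability $1-e^{-1/\tau}$. Let its readout outcome be $1$ if it is intact, its cell is not $a$-clean, and $W_{\mathcal N(i),t}=a\mathbf 1$.

In this environment $\Delta=0$. The weights are nonnegative, so (10) gives $|\mathbb E\widehat\Delta|\gtrsim e^{-2\ell/\tau}\ge e^{-4k}$. By (12), $\mathcal R\gtrsim e^{-8k}\ge1/K$.

*Case 2: $\sum_P\mathbb E[I_PX_P]<QK/4$.* Then
$$\sum_P\mathbb E|X_P-1|\ge\sum_P\mathbb E[I_P(1-X_P)]\ge QK/4,$$
so $\sum_P\mathbb E(X_P-1)^2\ge QK/16$.

Draw independent fair bits $z_P$, and let the readout outcomes in $P$ be $z_P\mathbb 1(W_{\mathcal N(i),t}=a\mathbf 1)$. The estimation error is
$$\pm\frac{g^2\ell}{NT}\sum_P(X_P-1)z_P.$$
By (10), its variance over the bits, averaged over the design, is $\gtrsim1/(QK)$. ∎
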